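\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Res}{\mathcal R}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Stability of General Laplacian Networks with Random Asymmetry: Effective Resistance, Ratchet Drift, and Logarithmic Thresholds on Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how much independent, zero-mean edge asymmetry a Laplacian network can tolerate when its weights are matrix-valued and adaptive and their undirected parts are uniformly sectorial. The Asymmetry Rayleigh Ratio certifies asymmetries of order $\lambda_2^{1/2}$, where $\lambda_2$ is the algebraic connectivity. On lattices this vanishes as a power of the size $N$. We prove that on any graph, asymmetry below a scale set by the effective resistance and $\log N$ is, with high probability, absorbed by a node-wise multiplier, up to a deterministic drift of second order. This gives stability for nodes that satisfy the undirected phase condition with a fixed margin. For identical nodes on graphs of bounded degree and resistance, the tolerance rises to $\lambda_2^{1/4}$ up to logarithms, and this exponent is optimal. On periodic lattices of dimension $d\ge2$ with bounded, independent, identically distributed edges and no preferred orientation, the drift cancels. The tolerance is then an inverse power of $\log N$, even for heterogeneous nodes. For Gaussian asymmetry on uniform lattice weights it is of order $1/\log N$ for $d=2$ and $1/\sqrt{\log N}$ for $d\ge3$. An example with adversarially chosen nodes shows that both orders are optimal.
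\end{abstract}

\maketitle

\paragraph{Introduction---}

A stability theory for networks should say which features of the topology matter. For identical nodes and edges, the master stability function singles out the Laplacian spectrum \cite{pecora}. For heterogeneous nodes and undirected adaptive edges, matrix phases \cite{wangPhases,chenPhase} give conditions that can be checked node by node and edge by edge \cite{kastendiek25}.

Kastendiek, Niehues and Hellmann \cite{KNH} recently carried phase analysis over to edges that are at once directed, matrix-weighted and adaptive. Their Asymmetry Rayleigh Ratio (ARR) bounds the phase shift caused by directedness. On graphs of bounded degree it certifies asymmetries of size $\alpha\lesssim\lambda_2^{1/2}$, provided the node dynamics commute with the projection onto the uniform state. On a $d$-dimensional lattice this limits the network to about $\alpha^{-d}$ nodes. In their experiments the asymmetry is drawn independently on each edge, and on the sparse graph the conditions were conservative. This leaves open whether weak, unsystematic asymmetry endangers large spatial networks at all.

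In this paper, we show that random asymmetry acts through two mechanisms. Its fluctuations are controlled by the effective resistance. It also generates a deterministic drift of second order, which we call the ratchet drift, and only this drift is amplified by a small $\lambda_2$. On lattices with a reflection-invariant ensemble the drift vanishes to all orders. The certified network size then grows from a power of $1/\alpha$ to the exponential of such a power. We give unstable examples for both mechanisms.

For positive scalar weights, the coupling generates a random walk in a random environment. There the critical dimension is two \cite{fisher}, weak isotropic disorder preserves diffusive behavior for $d\ge3$ \cite{BK,SZ}, and the velocity can differ from the mean drift \cite{BSZ,sabot}. The rigorous results use positivity, which also makes plain diffusion automatically stable. Matrix weights, and adaptive weights at complex frequencies, have no such positivity.

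Our method combines several earlier ideas. Scaling a directed Laplacian by its left null vector to reduce its phases is due, for scalar weights, to Wang, Chen and Qiu \cite{wangSync}. Jambulapati \textit{et al.}\ \cite{jambulapati} bounded a random circulation in terms of the resistance diameter, which is essentially the first order of our estimate. Fixing a counterterm by an expectation and bounding fluctuations through sensitivities, order by order, follows \cite{LOTT}. Our main technical step is a sensitivity bound that closes this induction on an arbitrary graph using only energy estimates.

\paragraph{Laplacian coupling with random asymmetry---}

Consider a connected simple graph with $N$ nodes and states $x_n\in\mathbb C^k$. Give each edge an orientation $e=(n,m)$. In the frequency domain, the coupling is
\begin{align}
(L(s)x)_n=\sum_{m\sim n}M_{nm}(s)(x_n-x_m).
\end{align}
As in \cite{KNH}, write $M_{nm}=M^u_e+M^s_e$ and $M_{mn}=M^u_e-M^s_e$. With $\nabla_ev=v_n-v_m$ and $\av v_e=(v_n+v_m)/2$, this splits the coupling as $L=U+S[M^s]$, where
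\begin{align}
v^\dagger Uu=\sum_e\nabla_ev^\dagger M^u_e\,\nabla_eu,\qquad
v^\dagger S[X]u=2\sum_e\av v_e^\dagger X_e\nabla_eu .
\end{align}
We write $|\cdot|$ for the Euclidean or spectral norm. For a field $F$ on nodes or edges, $\|F\|$ is the $\ell^2$ norm of $|F|$ and $\|F\|_\infty$ is its maximum.

The unweighted graph has Laplacian $L^0$, algebraic connectivity $\lambda_2$, maximum degree $d_{\max}$ and effective resistances $R_{nm}$. Put
\begin{align}\label{eq:res}
\Res:=\max\Big(1,\max_{n,m}R_{nm}\Big)\le N,\qquad\text{so that}\qquad |v_n-v_m|\le\sqrt\Res\,\|\nabla v\| .
\end{align}
On the torus $\mathbb Z_\Lambda^d$, with $N=\Lambda^d$, we have $\lambda_2\asymp\Lambda^{-2}$. In contrast, $\Res\asymp\log N$ for $d=2$ and $\Res\asymp1$ for $d\ge3$ \cite{LP}.

Let $\mathcal S\subseteq\{\Re s\ge0\}$ be the set of frequencies to be treated by phase analysis. We make three assumptions.

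(A1) For each $s\in\mathcal S$ there is a deterministic angle $\psi(s)$ such that $|M^u_e|\le1$ and $\Re(e^{-i\psi}y^\dagger M^u_ey)\ge\beta|y|^2$ for all $e$ and $y$. Here $\beta>0$ is fixed.

(A2) The $M^s_e$ are independent, have mean zero, and fall under one of two cases.
\begin{itemize}
\item[(G)] For each $s$, $M^s_e(s)$ is an $\alpha$-Lipschitz function of a standard Gaussian vector $g_e$, and the $g_e$ are independent. Put $\ell=\log N$.
\item[(B)] $|M^s_e(s)|\le\alpha$. Put $\ell=\log^2N$.
\end{itemize}

(A3) With probability at least $1-N^{-2}$, all weights are $N$-Lipschitz functions of $s\in\mathcal S$ in the chordal metric.

Case (G) includes Gaussian and uniform laws, and case (B) includes random signs. Assumption (A3) holds for large $N$ for any fixed finite family of stable proper rational weights. Throughout, $c$ and $C$ are positive constants that may change from line to line and depend only on $k$ and $\beta$, and on $d$ for lattices. We assume $N\ge C$ and $\alpha\ge N^{-2}$.

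We call the ensemble \textit{reflective} if, for each edge, some graph automorphism exchanges its endpoints and preserves the joint law of all the $M_{nm}$. For example, take any torus or other abelian Cayley graph, with equal $M^u_e$ and identically distributed $M^s_e$ whose law is even. The automorphism is $x\mapsto n+m-x$.

\paragraph{The general case---Phases from effective resistance---}

The small parameter of the problem is
\begin{align}\label{eq:theta}
\theta:=\alpha\sqrt{\Res\,\ell}.
\end{align}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), with deterministic $M^u_e$, and let $\theta\le c$. There are deterministic matrices $Q_e(s)$ with $|Q_e|\le C\alpha\theta$ such that the following holds with probability at least $1-1/N$. For every $s\in\mathcal S$ there is a multiplier $P=\bigoplus_nP_n$ with
\begin{align}\label{eq:main}
\max_n|P_n-I|\le C\theta,\qquad
\Big|v^\dagger\Big(P\big(L-S[Q]\big)-U\Big)u\Big|\le C\theta\,\|\nabla v\|\,\|\nabla u\|\quad\text{for all }u,v .
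\end{align}
If the ensemble is reflective, then $Q=0$.
\end{theorem}

In the language of \cite{KNH}, the ARR of $P(L-S[Q])$ relative to $U$ is at most $C\theta$. Its phases therefore exceed those of $U$ by at most $\arcsin(C\theta)$, and $\lambda_2$ does not enter. The bound holds on the whole state space, without a projection. This is what admits heterogeneous nodes.

The field $Q$ is the \textit{ratchet drift}. For scalar weights with $M^u_e=1$, its leading term is
\begin{align}\label{eq:ratchet}
Q^{(2)}_e=\E\big[(M^s_e)^2\big]\,(G_{mm}-G_{nn}),\qquad G:=(L^0)^+ .
\end{align}
Thus asymmetry with no preferred orientation can be rectified when the two ends of an edge are inequivalent.

\paragraph{The lattice case---Heterogeneous undirected weights---}

Conditioning on random $M^u_e$ destroys the reflection symmetry. On lattices, symmetry in law is enough, and the heterogeneity need not be small.

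\begin{theorem}\label{thm:het}
On $\mathbb Z_\Lambda^d$ with $d\ge2$, let the pairs $(M^u_e,M^s_e)$ be independent and identically distributed, with a law invariant under $M^s_e\mapsto-M^s_e$. Assume (A1)--(A3), in case (B). There is $\kappa=\kappa(k,\beta,d)$ such that, if $\theta:=\alpha(\log N)^\kappa\le c$, the conclusion of Theorem~\ref{thm:main} holds with this $\theta$ and with $Q=0$.
\end{theorem}

After rescaling, this covers the edge law used in the experiments of \cite{KNH}, placed on a lattice.

\paragraph{Linear stability from the multiplier---}

Let $Y_n(s)=T_n(s)^{-1}$ be the inverse transfer of node $n$. A \textit{mode} at frequency $s$ is a solution of
\begin{align}\label{eq:mode}
Y_n(s)x_n+(L(s)x)_n=0\quad\text{for all }n .
\end{align}
A mode is \textit{trivial} if it is uniform and every $Y_n(s)$ annihilates it. The consensus state at $s=0$ is an example. The network is \textit{stable on $\mathcal S$} if all modes with $s\in\mathcal S$ are trivial. Any remaining frequencies in the right half-plane can be covered by the gain condition $\max_n|T_n|\,|L|<1$.

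The nodes have \textit{margin} $\mu\in(0,1]$ if
\begin{align}\label{eq:margin}
\Re\big(e^{-i\psi(s)}y^\dagger Y_n(s)y\big)\ge\mu\,|y|\,|Y_n(s)y|\quad\text{for all }n,\ y,\text{ and }s\in\mathcal S .
\end{align}
For scalar nodes this is the phase condition $|\arg Y_n-\psi|\le\arccos\mu$. It does not restrict their gains.

\begin{theorem}\label{thm:stab}
On the event in Theorem~\ref{thm:main} or Theorem~\ref{thm:het}, the following holds.
\begin{itemize}
\item[(a)] If $Q=0$ and $\theta\le c\mu$, the network is stable on $\mathcal S$ for all nodes with margin $\mu$. The nodes may be heterogeneous and may depend on the realized weights.
\item[(b)] On any graph, the network is stable on $\mathcal S$ for all identical nodes with margin $\mu$ if $\theta\le c\mu$ and $\alpha\theta\le c\sqrt{\lambda_2/d_{\max}}$.
\end{itemize}
\end{theorem}

For bounded degree and resistance and fixed $\mu$, part (b) allows $\alpha\le c\min\{\ell^{-1/2},(\lambda_2/\ell)^{1/4}\}$.

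Two standard models have a margin. The first is diffusion, $Y_n=m_ns$ with arbitrary $m_n>0$, with static weights satisfying $|M^u_e|\le1$ and $\Re\,y^\dagger M^u_ey\ge\beta_0|y|^2$. Take $\psi=\frac{2\beta_0}{3\pi}\arg s$. Then (A1) and \eqref{eq:margin} hold on the closed right half-plane with $\beta=\beta_0/2$ and $\mu=\sin(\beta_0/3)$.

The second is the inertial model $Y_n=m_ns^2+\gamma_ns$ with $m_n,\gamma_n>0$, Hermitian $\beta_0\le M^u_e\le1$, and $|M^s_e|\le1$. Since $|L|\le4d_{\max}$ and $|Y_n|\ge m_n|s|^2$, the gain condition holds for $|s|>\omega_c:=(4d_{\max}/\min_nm_n)^{1/2}$. For $|s|\le\omega_c$, put $\phi_0=\pi/2+\arctan(\omega_c\max_nm_n/\gamma_n)$ and $\psi=\pm\phi_0/2$, according to the sign of $\Im s$. This gives $\mu=\cos(\phi_0/2)$ and $\beta=\beta_0\mu$. The uniform ratio $\gamma_n/m_n$ required in \cite{KNH} is not needed.

\paragraph{Damped rotators on lattices---}

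We now show that these scales cannot be improved in general. The examples have complex scalar weights. These are equivalent to real $2\times2$ weights of the rotation-scaling form familiar from AC lines. Consider
\begin{align}\label{eq:rot}
\dot x_n=-(2\mu+i\Omega_n)x_n-\frac1{m_n}(Lx)_n,\qquad M^u_e=1,\quad M^s_e=i\alpha g_e,
\end{align}
where $m_n>0$, $\Omega_n=\pm1$, and the $g_e$ are independent real standard Gaussians. For $\mu\le1/2$ these nodes have margin $\mu$.

\begin{theorem}\label{thm:sharp}
Consider \eqref{eq:rot} on $\mathbb Z^d_\Lambda$ with $d\ge2$ and fixed $\mu\le c$. Put $\theta=\alpha\sqrt{\Res\log N}$. The following holds with probability tending to one as $\Lambda\to\infty$.
\begin{itemize}
\item[(a)] If $\theta\le c\mu$, the system is exponentially stable for every choice of the $m_n$ and $\Omega_n$.
\item[(b)] If $C\mu\le\theta\le c$, some choice of the $m_n$ and $\Omega_n$ gives an exponentially growing solution.
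\item[(c)] The maximal ARR, $\rho=\max_{v\perp\mathbf 1}|v^\dagger S[M^s]v|/v^\dagger Uv$, is at least $c\,\alpha N^{1/d}$.
\end{itemize}
\end{theorem}

So even the exact condition $\rho<1$ of \cite{KNH} fails at $\alpha\asymp N^{-1/d}$, whereas the threshold against all such nodes is
\begin{align}
\alpha^\star\asymp\frac{\mu}{\log N}\quad(d=2),\qquad
\alpha^\star\asymp\frac{\mu}{\sqrt{\log N}}\quad(d\ge3).
\end{align}
For $d\ge3$, this is the scale at which the single most asymmetric edge uses up the margin. In the plane the instability is collective, since at threshold the asymmetry of every edge tends to zero.

\paragraph{Diffusion on a ratchet lattice---}

Coherent asymmetry saturates the bound of \cite{KNH}. With $M^u_e=1$ and $M^s_e=i\alpha$ along one axis of a torus, a plane wave grows under $\dot x=-Lx$ once $\alpha>\tan(\pi/\Lambda)$. The ratchet drift produces this instability from incoherent asymmetry.

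Insert a node at the midpoint of every edge of $\mathbb Z^3_\Lambda$ parallel to the first axis, and orient the half-edges along that axis. This graph has bounded degree, $\Res\le C$ and $\lambda_2\asymp\Lambda^{-2}$. Take $M^u_e=1$. Let $M^s_e=\alpha e^{i\pi/4}g_e$ on half-edges entering a midpoint, $M^s_e=\alpha e^{-i\pi/4}g_e$ on those leaving one, and $M^s_e=0$ otherwise.

\begin{theorem}\label{thm:ratchet}
For this network with $\alpha=5\Lambda^{-1/2}\asymp\lambda_2^{1/4}$ and large $\Lambda$, the system $\dot x=-Lx$ has an exponentially growing solution with probability at least $1-1/N$.
\end{theorem}

By Theorem~\ref{thm:stab}(b), the same system is stable for $\alpha\le c(\lambda_2/\log N)^{1/4}$. Hence the exponent $1/4$ is optimal, and $Q$ cannot be dropped from Theorem~\ref{thm:main}.

\paragraph{Discussion---}

On graphs of bounded degree and resistance, we have found three scales for the tolerated asymmetry. Coherent asymmetry can destabilize at $\lambda_2^{1/2}$. Independent asymmetry is harmless for identical nodes up to $\lambda_2^{1/4}$, apart from logarithms. Independent asymmetry in a reflective ensemble is harmless up to an inverse power of $\log N$, also for heterogeneous nodes. The improvement comes from evaluating the ARR after a node-wise multiplier has balanced the network.

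The results have limits. We have not optimized the constants or $\kappa$, and there is no gain on bounded-degree expanders. For general bounded laws we lose a factor $\sqrt{\log N}$ and do not claim sharpness. Theorem~\ref{thm:sharp}(b) chooses the nodes after seeing the edges, and identical nodes may tolerate more. Finally, the asymmetries created by a power flow are correlated, so (A2) is a modeling assumption for lossy grids, as it is in the experiments of \cite{KNH}.

\appendix

\section{Edge currents and the stability condition}

Given node matrices $P_n$ and asymmetries $X_e$, define
\begin{align}\label{eq:AJ}
A_e=\av P_eM^u_e+\tfrac12\nabla_eP\,X_e,\qquad J_e=\nabla_eP\,M^u_e+2\av P_eX_e .
\end{align}
These are the mean and the difference of $P_n(M^u_e+X_e)$ and $P_m(M^u_e-X_e)$. We call $J$ the \textit{current} of $P$. The product rule $\nabla(fg)=\nabla f\av g+\av f\nabla g$ gives
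\begin{align}
v^\dagger P(U+S[X])u&=\sum_e\big(\nabla_ev^\dagger A_e+\av v_e^\dagger J_e\big)\nabla_eu,\label{eq:form}\\
\text{current of }(W_nP_n)_n&=\nabla W\,A+\av W J .\label{eq:prod}
\end{align}
The field $J$ is a \textit{circulation} if $\sum_eJ_e\nabla_eu=0$ for all $u$. In that case, let $\|J\|_*$ be the least constant such that
\begin{align*}
\Big|\sum_e\av v_e^\dagger J_e\nabla_eu\Big|\le\|J\|_*\|\nabla v\|\|\nabla u\| .
\end{align*}
Fix a root node $o$. By \eqref{eq:res}, any edge field $F$ satisfies
\begin{align}\label{eq:crude}
\Big|\sum_e\av v_e^\dagger F_e\nabla_eu\Big|\le N^{3/2}\|F\|_\infty\|\nabla v\|\|\nabla u\|\quad\text{if }v_o=0 .
\end{align}
In particular, $\|J\|_*\le N^{3/2}\|J\|_\infty$ for circulations.

\paragraph{Proof of Theorem~\ref{thm:stab}:}
Choose $c$ so that $C\theta\le\min(\mu/2,\beta/4)$ in \eqref{eq:main}. Then \eqref{eq:margin} gives
\begin{align*}
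\Re(e^{-i\psi}y^\dagger P_nY_ny)\ge\tfrac\mu2|y||Y_ny| .
\end{align*}

(a) Multiply \eqref{eq:mode} by $e^{-i\psi}x_n^\dagger P_n$, sum over $n$, and take real parts. This yields
\begin{align*}
0\ge\frac\mu2\sum_n|x_n||Y_nx_n|+\frac{3\beta}4\|\nabla x\|^2,
\end{align*}
so the mode is trivial.

(b) Write $x_n=v_n+y$, with $y$ chosen so that $\sum_nP_n^\dagger v_n=0$. This is possible because $|P_n-I|\le1/2$. The mean of $v$ equals $N^{-1}\sum_n(I-P_n^\dagger)v_n$, so its norm is at most $\|v\|/(2\sqrt N)$. Therefore $\|v\|^2\le\frac43\lambda_2^{-1}\|\nabla v\|^2$, and
\begin{align*}
|v^\dagger PS[Q]v|\le C\|Q\|_\infty\sqrt{d_{\max}}\,\|v\|\|\nabla v\|
\le C\alpha\theta\sqrt{d_{\max}/\lambda_2}\,\|\nabla v\|^2\le\tfrac\beta4\|\nabla v\|^2 .
\end{align*}
The mode equation reads $Yv_n+(Lv)_n=-Yy$. Multiplying by $e^{-i\psi}v_n^\dagger P_n$ and summing removes the right-hand side and gives $0\ge\frac\beta2\|\nabla v\|^2$. Thus $v=0$ and $Yy=0$. \qed

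\section{Estimates for the multiplier}

We prove Theorem~\ref{thm:main}. By \eqref{eq:AJ} and \eqref{eq:form}, it suffices to have $\|X\|_\infty\le1$ for $X=M^s-Q$, and to find $P$ whose current is a circulation with $\|P-I\|_\infty+\|J\|_*\le C\theta$. The frequency is fixed until the last step.

\paragraph{Expansion:}
Introduce formal power series
\begin{align*}
P=I+\sum_{j\ge1}t^jP^{(j)},\qquad X=\sum_{j\ge1}t^jX^{(j)}=tM^s-\sum_{j\ge2}t^jQ^{(j)},
\end{align*}
and define $A$ and $J$ by \eqref{eq:AJ}. Then $J^{(0)}=0$ and
\begin{align}\label{eq:order}
J^{(j)}=\nabla P^{(j)}M^u+F^{(j)},\qquad F^{(j)}=2\sum_{l=1}^j\av{P^{(j-l)}}X^{(l)} .
\end{align}
Recursively, set
\begin{align}\label{eq:Q}
Q^{(j)}_e=\E\big[\av{P^{(j-1)}}_eM^s_e\big],
\end{align}
and let $P^{(j)}$ be the field with $\sum_nP^{(j)}_n=0$ that makes $J^{(j)}$ a circulation. It exists and is unique by (A1), and it is a deterministic linear function of $F^{(j)}$. By \eqref{eq:Q} and induction, $\E F^{(j)}=0$. Hence
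\begin{align}\label{eq:centered}
\E P^{(j)}=0,\qquad\E J^{(j)}=0\qquad(j\ge1).
\end{align}
For scalar weights with $M^u=1$ we get $P^{(1)}=-2G\nabla^\top M^s$, and \eqref{eq:ratchet} follows from independence.

Suppose the ensemble is reflective and $Q^{(l)}=0$ for $l<j$. Then the map from the weights to $P^{(j-1)}$ commutes with automorphisms. An automorphism that flips $e$ changes the sign of $\av{P^{(j-1)}}_eM^s_e$, so $Q^{(j)}_e=0$. By induction, the drift vanishes to all orders.

\paragraph{Concentration:}
In case (G), let $\Delta_a$ be the derivative in the $a$th Gaussian coordinate. In case (B), let $a$ run over the edges, and let $\Delta_a$ be the change caused by resampling edge $a$ independently. For a random matrix $Z$ put
\begin{align*}
\sigma(Z)^2=\max\Big(\Big|\sum_a(\Delta_aZ)^\dagger\Delta_aZ\Big|,\ \Big|\sum_a\Delta_aZ(\Delta_aZ)^\dagger\Big|\Big).
\end{align*}
If $Z$ is a polynomial in the weights and has at most $N^2$ rows and columns, then
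\begin{align}\label{eq:conc}
\big\||Z-\E Z|\big\|_{L^q}\le C\sqrt{q+\log N}\,\|\sigma(Z)\|_{L^q}.
\end{align}
This holds for $q\ge2$ in case (G), and for even integers $q\ge\log N$ in case (B), where $Z$ may be any bounded function of the weights.

In case (G), \eqref{eq:conc} follows from two published bounds. Pisier's inequality \cite{pisier} states that $\E\Phi(Z-\E Z)\le\E\Phi(\frac\pi2\sum_ag'_a\Delta_aZ)$ for convex $\Phi$ and an independent standard Gaussian vector $g'$. Conditionally on $g$, we have $\mathbb P(|\sum_ag'_a\Delta_aZ|\ge\tau)\le2N^2e^{-\tau^2/2\sigma(Z)^2}$ \cite{tropp}.

In case (B), we use the matrix Efron--Stein inequality \cite[Theorem 4.2]{PMT}. For centered Hermitian $Z$ and even $q$, it states that
\begin{align*}
(\E\operatorname{tr}Z^q)^{1/q}\le\sqrt{2(q-1)}\,(\E\operatorname{tr}\mathcal V^{q/2})^{1/q},
\end{align*}
where $\mathcal V$ is the average of $\frac12\sum_a(\Delta_aZ)^2$ over the resampled variables. Apply it to the Hermitian dilation, and use Jensen's inequality and $(2N^2)^{1/q}\le C$.

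\paragraph{Majorants:}
Put
\begin{align*}
z_j=\|P^{(j)}\|_\infty+\|J^{(j)}\|_*+\|X^{(j)}\|_\infty,
\end{align*}
and add $\alpha$ to $z_1$. In case (B), replace $z_j$ by its maximum over the original realization and those with one edge resampled. These are at most $N^2$ identically distributed variables, so $L^q$ norms with $q\ge\log N$ grow by at most a constant factor. Let $z=\sum_{j\ge1}z_jt^j$.

The norm of a series will mean the series of the norms of its coefficients, and $\ll$ denotes coefficient-wise inequality. We write $\Theta$ for any series of the form $C/(1-Cz)$. Sums and products of such series are again $\ll\Theta$, and so is $1/(1-C(z+z^2))$. From \eqref{eq:AJ},
\begin{align}\label{eq:maj}
\|A-M^u\|_\infty+\|J\|_*\ll z+z^2,\qquad\|P\|_\infty,\ \|A\|_\infty,\ \|J\|_\infty\ll\Theta .
\end{align}

\paragraph{Sensitivity of the multiplier:}
For a complex vector $p=(p_a)$ write $\dot Z=\sum_ap_a\Delta_aZ$. The series $W_n[p]=\dot P_nP_n^{-1}$ is linear in $p$. By \eqref{eq:prod},
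\begin{align}\label{eq:dJ}
\dot J=\nabla W\,A+\av WJ+D,
\end{align}
where $D$ comes from the explicit variation of the weights. In case (G), $D_e=2t\av P_e\dot M^s_e$. In case (B), $D_e=2t\av{P'}_e\dot M^s_e$, where $P'$ belongs to the realization with $e$ resampled. The identity is exact for differences because $J$ is linear in $P$ at fixed weights. In both cases
\begin{align}\label{eq:D}
\|D\|\ll\delta\,|p|,\qquad\delta=\alpha t\,\Theta .
\end{align}

The field $\dot J$ is a circulation. Take a row $w$ of $W$, and pair order $j$ of the corresponding row of \eqref{eq:dJ} with $\nabla u$ for $u=(w^{(j)})^\dagger$. By (A1) and \eqref{eq:maj},
\begin{align*}
\beta\|\nabla w\|\ll\|D\|+(z+z^2)\|\nabla w\| .
\end{align*}
Iterating this bounds $\|\nabla W\|$. Next, $\sum_nW_nP_n=0$ and $\sum_nP_n=NI$ give $W_o=-N^{-1}\sum_n(W_n-W_o)P_n$. Together with \eqref{eq:res}, we obtain
\begin{align}\label{eq:W}
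\|\nabla W[p]\|\ll\delta\Theta\,|p|,\qquad\|W[p]\|_\infty\ll\sqrt\Res\,\delta\Theta\,|p| .
\end{align}
Fix one of the $k^2$ matrix entries, and let $Z_P$ be the diagonal matrix that lists this entry of each $P_n$. For a diagonal matrix, $\sigma(Z)=\max_n\sup_{|p|=1}|\dot Z_{nn}|$. Since $\dot P=WP$,
\begin{align}\label{eq:sP}
\sigma(Z_P)\ll\sqrt\Res\,\delta\Theta .
\end{align}

\paragraph{Sensitivity of the current:}
Let $\varphi_1,\dots,\varphi_{N-1}$ be real node functions that vanish at $o$ and have orthonormal gradients. Then $\sum_l\varphi_l(n)^2=R_{on}\le\Res$, and $\sum_l(\nabla_e\varphi_l)^2\le1$ on every edge. For a fixed entry of $J$, define
\begin{align*}
(Z_J)_{ll'}=\sum_e\av{\varphi_l}_eJ_e\nabla_e\varphi_{l'} .
\end{align*}
The norm $\|J\|_*$ is at most the sum of $|Z_J|$ over the $k^2$ entries.

Because $J$ is a circulation, the product rule shows that $Z_J^\top=-Z_J$. The two terms defining $\sigma(Z_J)$ are therefore equal. By duality, at each order $\sigma(Z_J)$ is the supremum of the modulus of the chosen entry of
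\begin{align}\label{eq:dual}
\sum_e\sum_l\av{\varphi_l}_e\,\dot J_e[p^l]\,\nabla_eu .
\end{align}
The supremum is over scalar $u$ with $\|\nabla u\|\le1$ and vectors $p^l$ with $\sum_l|p^l|^2\le1$.

Write $W^l=W[p^l]$, $D^l=D[p^l]$ and $V=\sum_l\varphi_lW^l$. Using \eqref{eq:dJ} and $\av{\varphi W}=\av\varphi\av W+\frac14\nabla\varphi\nabla W$, we find
\begin{align}\label{eq:split}
\sum_l\av{\varphi_l}\dot J[p^l]
=\sum_l\Big(\av{\varphi_l}(\nabla W^lA+D^l)-\tfrac14\nabla\varphi_l\,\nabla W^lJ\Big)+\av VJ .
\end{align}
Apply Cauchy--Schwarz in $l$ on each edge. By \eqref{eq:maj}, \eqref{eq:D} and \eqref{eq:W}, the first sum on the right has $\ell^2$ norm $\ll\sqrt\Res\,\delta\Theta$.

The last term contributes at most $\|J\|_*\|\nabla V\|$ to \eqref{eq:dual}. By linearity of $W$,
\begin{align*}
\nabla_eV=\sum_l\av{\varphi_l}_e\nabla_eW^l+\av{W[\hat p_e]}_e,\qquad\hat p_e:=\sum_l(\nabla_e\varphi_l)\,p^l .
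\end{align*}
The first part is bounded as before. For the second, orthonormality gives $\sum_e|\hat p_e|^2=\sum_l|p^l|^2\le1$, and the uniform bound in \eqref{eq:W} applies edge by edge. Thus $\|\nabla V\|\ll\sqrt\Res\,\delta\Theta$, and
\begin{align}\label{eq:sJ}
\sigma(Z_J)\ll\sqrt\Res\,\delta\Theta .
\end{align}
The derivation of \eqref{eq:W}--\eqref{eq:sJ} used only $\|D\|\ll\delta|p|$, and not the particular form of $\delta$.

\paragraph{Induction over orders:}
Let $K=\lceil20\log N\rceil$. We choose exponents $q_1\ge\dots\ge q_K$ that are admissible in \eqref{eq:conc} and satisfy
\begin{align}\label{eq:holder}
\frac1{q_{j+l}}\ge\frac1{q_j}+\frac1{q_l}\quad(j+l\le K),\qquad jq_j\ge2K,\qquad q_j\le C\ell .
\end{align}
In case (G), take $q_j=2K/j$. In case (B), round $\tilde q_j=8K^3/(j(K+j))\in[4K,8K^2]$ up to an even integer. Before rounding, the first inequality has slack $2jl/(8K^3)$. Rounding costs at most $2/\tilde q_{j+l}^2\le(j+l)/(8K^3)$, which does not exceed the slack.

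Put $\zeta_j=\|z_j\|_{L^{q_j}}$ and $\zeta=\sum_{j\le K}\zeta_jt^j$. We bound $P^{(j)}$ and $J^{(j)}$ by combining \eqref{eq:centered}, \eqref{eq:conc}, \eqref{eq:sP} and \eqref{eq:sJ}. By \eqref{eq:holder}, H\"older's inequality replaces each product of the $z_l$ in $\Theta$ by the same product of the $\zeta_l$.

For $X$, applying \eqref{eq:conc} to the diagonal matrices of entries of $M^s$ bounds $\|M^s\|_\infty$ in $L^{q_1}$ by $C\alpha\sqrt\ell\le C\theta$. Also $\E|M^s_e|^2\le C\alpha^2$, so \eqref{eq:Q} and Cauchy--Schwarz give $\|Q^{(j)}\|_\infty\le C\alpha\zeta_{j-1}$. Altogether,
\begin{align*}
\zeta\ll\frac{C\theta t}{1-C\zeta}\quad\text{through order }K .
\end{align*}
Order $j$ on the right involves only $\zeta_1,\dots,\zeta_{j-1}$. So $\zeta$ is majorized by the solution of the corresponding equality, a rescaled generating function of the Catalan numbers. This gives $\zeta_j\le(C\theta)^j$. By Markov's inequality, after multiplying $C$ by $e$,
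\begin{align}\label{eq:geom}
z_j\le(C\theta)^j\quad\text{for all }j\le K,
\end{align}
except with probability $\sum_je^{-jq_j}\le KN^{-40}$.

\paragraph{Summation and uniformity in frequency:}
Choose a chordal $N^{-12}$-net in $\mathcal S$ with at most $CN^{24}$ points. With probability at least $1-1/N$, the event in (A3) occurs and \eqref{eq:geom} holds at every net point.

Given $s$, let $P^\star$, $J^\star$ and $Q(s)$ be the sums of $P^{(j)}$, $J^{(j)}$ and $Q^{(j)}$ over $j\le K$, evaluated at a nearest net point. For $C\theta\le1/e$, the field $J^\star$ is a circulation and
\begin{align*}
\|P^\star-I\|_\infty+\|J^\star\|_*+\|M^s(s)\|_\infty\le C\theta,\qquad\|Q\|_\infty\le C\alpha\theta .
\end{align*}
At frequency $s$ and with $X=M^s(s)-Q(s)$, the current of $P^\star$ is $J^\star+F$. The error $F$ collects the products of total order above $K$ and the change of frequency. Hence
\begin{align*}
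\|F\|_\infty\le2K^2e^{-K}+CN^{-11}\le N^{-10}.
\end{align*}

It remains to remove this error exactly. Let $A^\star$ belong to $P^\star$, and seek $W$ with $W_o=0$ such that
\begin{align*}
\sum_e\big(\nabla_eW\,A^\star_e+\av W_e(J^\star_e+F_e)+F_e\big)\nabla_eu=0\quad\text{for all }u .
\end{align*}
By \eqref{eq:crude}, this linear problem is coercive with constant $\beta-C\theta-N^{-8}\ge\beta/2$. Its solution satisfies $\|\nabla W\|\le CN^{-9}$ and $\|W\|_\infty\le CN^{-17/2}$.

Put $P=(I+W)P^\star$. By \eqref{eq:prod}, its current is a circulation within $CN^{-17/2}$ of $J^\star$ in $\|\cdot\|_\infty$, and so within $CN^{-7}$ in $\|\cdot\|_*$. Since $\theta\ge N^{-2}$, all corrections are $O(\theta^2)$. This proves Theorem~\ref{thm:main}. \qed

For static weights, the construction also gives
\begin{align}\label{eq:leading}
\|P-I-P^{(1)}\|_\infty\le C\theta^2,\qquad\|Q-Q^{(2)}\|_\infty\le C\alpha\theta^2 .
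\end{align}

\section{Estimates for heterogeneous lattice weights}

We prove Theorem~\ref{thm:het}. Resampling $M^u_e$ creates a term proportional to $\nabla P^{(j)}$ itself. We absorb it by combining sensitivity with hole filling, as is done in stochastic homogenization \cite{GNO,JO}. Orient all edges along the positive axes.

\paragraph{A gradient bound:}
Let a row-vector field $w$ satisfy $\sum_e(\nabla_ew\,M^u_e+f_e)\nabla_eu=0$ for all $u$. There are $\nu,\varepsilon>0$, depending only on $k,\beta,d$, such that for integers $C\le\varrho\le\Lambda/10$,
\begin{align}\label{eq:reg}
\|\nabla w\|_\infty\le C\varrho^{-\nu}\Sigma(w)+C\varrho^{d/2}\|f\|_\infty,\qquad
\Sigma(w):=\max_\Box\varrho_0^{-d/2}\Big|\sum_{e\in\Box}\nabla_ew\Big| .
\end{align}
Here $\varrho_0=\lfloor\varepsilon\varrho\rfloor$, and $\Box$ runs over the $dN$ sets obtained by translating one edge by all vectors in $\{0,\dots,\varrho_0-1\}^d$.

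To prove this, let $B_r$ be the cube of radius $r$ around a node. Let $E(r)$ be the sum of $|\nabla_ew|^2$ over the edges inside it. Let $\chi$ equal one on $B_r$ and decay linearly to zero at radius $2r$. Test the equation with $u=\chi^2(w-w_0)^\dagger$, for any constant $w_0$. Since
\begin{align*}
\nabla u=\av{\chi^2}\nabla w^\dagger+2\av\chi\nabla\chi\,\av{w-w_0}^\dagger,\qquad\av\chi^2\le\av{\chi^2},
\end{align*}
assumption (A1) and Young's inequality give the Caccioppoli estimate
\begin{align}\label{eq:cacc}
E(r)\le\frac C{r^2}\sum_{n\in B_{2r}\setminus B_{r-1}}|w_n-w_0|^2+Cr^d\|f\|^2_\infty .
\end{align}
For $d\ge2$, the Poincar\'e inequality on the shell bounds the first term by $C(E(2r)-E(r-1))$, with $w_0$ the shell mean. Hence $E(r-1)\le\frac C{C+1}E(2r)+r^d\|f\|_\infty^2$. Iterating over the radii $1,4,10,\dots$ yields
\begin{align}\label{eq:hole}
E(1)\le C\varrho^{-2\nu}E(\varrho)+C\varrho^d\|f\|_\infty^2 .
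\end{align}

Now let $\tilde w$ be the moving average of $w$ over cubes of side $\varrho_0$. Summing along lattice paths gives $\sum_{B_{2\varrho}}|w-\tilde w|^2\le C\varrho_0^2E(3\varrho)$. Also $\|\nabla\tilde w\|_\infty=\varrho_0^{-d/2}\Sigma(w)$. Let $E^*$ be the maximum of $E(\varrho)$ over all centers, so that $E(3\varrho)\le CE^*$. Apply \eqref{eq:cacc} with $r=\varrho$ and with $w_0$ the value of $\tilde w$ at the center:
\begin{align*}
E^*\le C(\varrho_0/\varrho)^2E^*+C(\varrho/\varrho_0)^d\,\Sigma(w)^2+C\varrho^d\|f\|_\infty^2 .
\end{align*}
For small $\varepsilon$ the first term is absorbed. Inserting the result into \eqref{eq:hole} proves \eqref{eq:reg}.

\paragraph{Closing the induction:}
Use the expansion \eqref{eq:order} with all $Q^{(j)}=0$. The reflection $x\mapsto n+m-x$ preserves the law and changes the signs of $\nabla_eP^{(j)}$ and $J^{(j)}_e$. These therefore have mean zero, and \eqref{eq:centered} follows from $\sum_nP_n^{(j)}=0$.

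Resampling now acts on the pair $(M^u_e,M^s_e)$. Equation \eqref{eq:dJ} holds with
\begin{align*}
D_e=\nabla_eP'\,\dot M^u_e+2t\av{P'}_e\dot M^s_e .
\end{align*}
Let $h_j$ be the maximum of $\|\nabla P^{(j)}\|_\infty$ over the original and resampled realizations, and let $h=\sum_jh_jt^j$. We may take $\delta=(h+\alpha t)\Theta$. Because $h+\alpha t\ll3z$,
\begin{align*}
\delta\Theta\ll z\Theta\qquad\text{and}\qquad\delta\Theta\ll Ch+b,\quad b:=C\alpha t+z^2\Theta .
\end{align*}
The coefficient $b_j$ involves only $z_1,\dots,z_{j-1}$, and $\|F^{(j)}\|_\infty\le b_j$. With all norms in $L^{q_j}$, equations \eqref{eq:conc}, \eqref{eq:sP} and \eqref{eq:sJ} give
\begin{align}\label{eq:zhet}
\zeta_j\le C\sqrt{\Res\ell}\,\big(\|h_j\|+\|b_j\|\big).
\end{align}

Next write $\dot P=W+W(P-I)$. For $|p|=1$, \eqref{eq:W} and Cauchy--Schwarz give
\begin{align*}
\varrho_0^{-d/2}\Big|\sum_{e\in\Box}\nabla_e\dot P\Big|
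\ll\|\nabla W\|+2\varrho^{d/2}\|W\|_\infty z\ll Ch+C\varrho^{d/2}\sqrt\Res\,b .
\end{align*}
The box sums of $\nabla P^{(j)}$ are centered. Apply \eqref{eq:conc} to the diagonal matrices that list their entries, and then apply \eqref{eq:reg} to each row of $P^{(j)}$. We obtain
\begin{align*}
\|h_j\|\le C\varrho^{-\nu}\sqrt\ell\,\|h_j\|+C\varrho^{d/2}\sqrt{\Res\ell}\,\|b_j\| .
\end{align*}
All these norms are finite. The choice $\varrho=\lceil(2C\sqrt\ell)^{1/\nu}\rceil$ absorbs the first term, and it is admissible for large $N$.

Since $\Res\le C\log N$, equation \eqref{eq:zhet} and H\"older's inequality now give
\begin{align*}
\zeta\ll\Gamma\Big(\alpha t+\frac{\zeta^2}{1-\Gamma\zeta}\Big)\quad\text{through order }K,\qquad\Gamma=(\log N)^C .
\end{align*}
Thus $\Gamma\zeta$ is majorized by the solution of $y=\Gamma^2\alpha t+y^2/(1-y)$. By the implicit function theorem, this solution is a fixed analytic function of $\Gamma^2\alpha t$. Hence $\zeta_j\le(C\Gamma^2\alpha)^j$. This gives \eqref{eq:geom} with $\theta=\Gamma^2\alpha$, and the summation step applies unchanged. \qed

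\section{Calculations for damped rotators}

We prove Theorem~\ref{thm:sharp}.

\paragraph{Stability:}
For $\Re s\ge0$, the points $s+2\mu\pm i$ lie in the right half-plane and subtend an angle of at most $\pi-2\arctan(2\mu)$ at the origin. For $\mu\le1/2$, the smallest sector containing them and the point $1$ obeys the same bound. Its center $\psi$ satisfies $|\psi|\le\pi/4$. So (A1) holds with $\beta=1/\sqrt2$, and the nodes have margin $\sin\arctan(2\mu)\ge\mu$. The ensemble is reflective and no $Y_n(s)$ vanishes. Part (a) follows from Theorem~\ref{thm:stab}(a).

\paragraph{Instability:}
Let $\Pi$ be the orthogonal projection of edge fields onto gradients. Then $P^{(1)}=-2i\alpha\eta$ with $\nabla\eta=\Pi g$. The field $\eta$ is the Gaussian free field, with $\E(\eta_n-\eta_m)^2=R_{nm}$.

There are at least $c\sqrt N$ nodes at mutual resistance at least $c\Res$. For $d\ge3$, take all nodes. For $d=2$, take nodes at mutual distance at least $\sqrt\Lambda$ and use the Nash-Williams bound on nested square cuts \cite{LP}. Sudakov's inequality \cite{LT} states that $M$ centered jointly Gaussian variables at mutual $L^2$ distance at least $r$ have expected maximum at least $cr\sqrt{\log M}$. The range of $\eta$ is a $\sqrt\Res$-Lipschitz function of $g$. By Gaussian concentration,
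\begin{align}\label{eq:range}
\max\eta-\min\eta\ge c\sqrt{\Res\log N}
\end{align}
with probability tending to one.

By \eqref{eq:main}, the kernel of $L$ consists of the uniform vectors, and $\sum_nP_n(Lu)_n=0$ for all $u$. For any $m_n>0$ we have $\sum_nm_nP_n\ne0$. Zero is therefore an algebraically simple eigenvalue of $\operatorname{diag}(m_n)^{-1}L$, with left eigenvector $(m_nP_n)$. Replace $m_n$ by $\tau m_n$ and let $\tau\to0$. By first-order perturbation theory, one eigenvalue of \eqref{eq:rot} converges to
\begin{align*}
-2\mu-i\,\frac{\sum_nm_nP_n\Omega_n}{\sum_nm_nP_n} .
\end{align*}
Let $\eta$ be minimal at node $a$ and maximal at node $b$. Take $\Omega_a=1$, $\Omega_b=-1$ and $m_a=m_b=1$, and let the other $m_n$ be small. By \eqref{eq:leading}, the limit is then arbitrarily close to
\begin{align*}
-2\mu-i\,\frac{P_a-P_b}{P_a+P_b}=-2\mu+\alpha(\eta_b-\eta_a)+O(\theta^2).
\end{align*}
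By \eqref{eq:range}, its real part is at least $-2\mu+c\theta-C\theta^2$. This proves (b).

\paragraph{Size of the ARR:}
The numerical radius of an operator is at least half its norm. Hence, for real $u\perp\mathbf 1$,
\begin{align*}
\rho\ge\sup_{v\perp\mathbf 1}\frac{|u^\top S[M^s]v|}{2\|\nabla u\|\|\nabla v\|}=\alpha\,\frac{\|\Pi(\av ug)\|}{\|\nabla u\|} .
\end{align*}
Take $u_n=\cos(2\pi n_1/\Lambda)$, so that $\|\nabla u\|\le C\sqrt N/\Lambda$. By symmetry $\Pi_{ee}=(N-1)/(dN)$, and so $\E\|\Pi(\av ug)\|^2\ge cN$. This norm is $1$-Lipschitz in $g$, so it exceeds $c\sqrt N$ with probability tending to one. This proves (c). \qed

\section{Calculations for the ratchet lattice}

We prove Theorem~\ref{thm:ratchet}.

\paragraph{The drift:}
Let $m$ be the midpoint between $n$ and $n'$. For the free field, $\eta_m-\frac12(\eta_n+\eta_{n'})$ has variance $1/2$ and is independent of the differences between all other nodes. So, for $x\ne m$,
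\begin{align*}
R_{mx}=\tfrac12(R_{nx}+R_{n'x})+\tfrac12-\tfrac14R_{nn'} .
\end{align*}
Two disjoint paths of lengths $2$ and $4$ give $R_{nn'}\le4/3$. Average over $x$, using $N^{-1}\sum_xR_{nx}=G_{nn}+N^{-1}\operatorname{tr}G$ and translation invariance. Then
\begin{align*}
G_{mm}-G_{nn}=\tfrac12-\tfrac14R_{nn'}+O(1/N)\in[\tfrac17,1] .
\end{align*}
By \eqref{eq:ratchet}, $Q^{(2)}_e=i\epsilon$ on every half-edge, with one constant $\epsilon\in[3/\Lambda,25/\Lambda]$.

This is an imaginary circulation, so $H=U+S[Q^{(2)}]$ is Hermitian. For $v_n=e^{-2\pi in_1/\Lambda}$, where $n_1$ is half-integral at midpoints,
\begin{align}\label{eq:neg}
\frac{v^\dagger Hv}{\|v\|^2}=2-2\cos\frac\pi\Lambda-2\epsilon\sin\frac\pi\Lambda\le\frac{\pi^2-12}{\Lambda^2}\le-\frac2{\Lambda^2} .
\end{align}

\paragraph{Comparison with the random coupling:}
Here $\theta=O(\sqrt{\log\Lambda/\Lambda})$, so Theorem~\ref{thm:main} applies. Put $\|v\|_\Lambda^2=\|\nabla v\|^2+\Lambda^{-2}\|v\|^2$, and write
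\begin{align*}
PL-H=\big(P(L-S[Q])-U\big)+(P-I)S[Q]+S[Q-Q^{(2)}] .
\end{align*}
As a form in the norm $\|\cdot\|_\Lambda$, each $S[X]$ is bounded by $C\Lambda\|X\|_\infty$, and $(P-I)S[X]$ by $C\theta\Lambda\|X\|_\infty$. By \eqref{eq:main} and \eqref{eq:leading}, the three terms are therefore bounded by $C\theta$, $C\theta$ and $C\Lambda\alpha\theta^2$. All three tend to zero.

Choose $\lambda_0=C_0\Lambda^{-2}$, with a constant $C_0$ so large that $v^\dagger(H+\lambda_0)v\ge\frac12\|v\|_\Lambda^2$. Then $P(L+\lambda_0)$ differs from $H+\lambda_0$ by $o(1)$ as a form. Inverting, and using $\|v\|\le\Lambda\|v\|_\Lambda$ and $|P-I|=o(1)$, gives
\begin{align}\label{eq:resolvent}
\big|\lambda_0(L+\lambda_0)^{-1}-\lambda_0(H+\lambda_0)^{-1}\big|=o(1).
\end{align}

\paragraph{The unstable eigenvalue:}
By \eqref{eq:neg}, the Hermitian matrix $\lambda_0(H+\lambda_0)^{-1}$ has an eigenvalue of at least $1+2/C_0$. The number of its eigenvalues above $1$ is at most the number of eigenvalues of $L^0$ below $2\lambda_0$.

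This number is bounded. Indeed, let $v^\circ$ be the restriction of $v$ to the original torus. Its energy there is at most $2\|\nabla v\|^2$, and $\|v\|^2\le3\|v^\circ\|^2+2\|\nabla v\|^2$. The min-max principle thus compares the low eigenvalues with those of the torus, where only boundedly many lie below $C\Lambda^{-2}$.

The spectrum therefore has a gap of width at least $c$ inside $(1,1+2/C_0)$. Enclose the eigenvalues above this gap by a contour in $\{\Re b>1\}$ that stays at distance at least $c/2$ from the spectrum. The resolvent is bounded on this contour. By \eqref{eq:resolvent}, $\lambda_0(L+\lambda_0)^{-1}$ also has an eigenvalue $b$ inside it. The corresponding eigenvalue $\lambda_0(1/b-1)$ of $L$ has negative real part. \qed

\end{document}
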